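# On the Size of Tree-Structured Graphical Models for Neural Networks: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A sigmoid neural network corresponds to an infinite tree-structured probabilistic graphical model (PGM) in which exact inference reproduces the forward pass. Even with only finitely many copies of each neuron, that tree is exponentially large in the depth. We ask how cheap exact inference can be in *any* Markov network that reproduces the forward pass to within a small error. For $m$ neurons with polynomially bounded weights, the worst-case answer is $2^{\tilde\Theta(\sqrt m)}$. Every such network, whatever its wiring, has a tree-structured PGM of this size. Conversely, there is a network with two neurons per layer for which every Markov network, with any graph and any weights, has inference cost $2^{\Omega(\sqrt m)}$. Both results are unconditional, and they belong to a nearly tight trade-off between the number of variables and the number of states per variable.

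## 1 Introduction

Reading a deep neural network (DNN) as a PGM gives it a joint distribution and makes PGM algorithms available. Li et al. (2024) obtain such a reading for every sigmoid DNN. They unroll the network into a tree, replace each parent by $L$ copies carrying $1/L$ of the weight, and let $L\to\infty$. They choose a tree because exact inference on a tree is efficient.

That efficiency is measured against the size of the tree. Unrolling creates one node per path to the output, so $m$ neurons can produce $2^{m-1}$ nodes before any copies are made. It is natural to ask whether this is a feature of one construction or the true price of turning a forward pass into exact inference. We show that the true price has a square root in the exponent:

- Every sigmoid DNN with $m$ neurons is approximated by a tree with $N$ variables of at most $q$ states, where $\log N\cdot\log q=\tilde O(m)$. The two factors can be balanced at $\tilde O(\sqrt m)$ each.
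- Some DNNs force $\log N\cdot\log q=\Omega(m)$, and a corresponding bound holds for graphs with cycles.
- For binary trees, the type used by Li et al., exponential size is unavoidable.

Other work connecting the two model classes studies expressiveness or learning. Goel, Klivans and Koehler (2020) identify the conditionals of restricted Boltzmann machines with two-layer networks, Moore (2025) relates tanh networks to Ising systems, and Reinhart and De les Coves (2026) study what Boltzmann machines of polynomial size can represent. Martens and Medabalimi (2014) prove lower bounds for tractable models of a joint distribution. We prescribe only one conditional marginal, allow arbitrary latent variables, and charge for inference. We know of no earlier subexponential upper bound, or superpolynomial lower bound, for this problem.

The closest relative of our upper bound is the theorem of Williams (2025) that Boolean circuits with $s$ gates have branching programs of size $2^{\tilde O(\sqrt s)}$. Like that work, we cut a computation into blocks, an idea going back to Hopcroft, Paul and Valiant (1977). Williams's theorem does not give our result. A neuron may need on the order of $m$ bits of precision, so a direct Boolean implementation has on the order of $m^2$ gates even at constant width, and the square root gains nothing. It also assumes that the input is already written in bits.

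Our lower bound counts oscillations, following Telgarsky (2016). For the *most probable configuration* of a model with linearly varying parameters, bounds on the number of changes are known from parametric optimization (Eppstein, 2015; Hrubeš and Yehudayoff, 2021). These do not directly control marginals, since replacing a sum by its largest term can change the log-odds by order $N$. We prove a counterpart for marginals with no such loss.

## 2 Background: Neural Networks, Markov Networks and the Cost of Inference

A *sigmoid DNN* has inputs $x\in[0,1]^n$ and pre-activations

$$z_i=c_i+\sum_{j\le n}v_{ij}x_j+\sum_{j<i}w_{ij}\,\sigma(z_j),\qquad i=1,\dots,m,$$

where $\sigma(z)=1/(1+e^{-z})$. Its output is $f(x)=\sigma(z_m)$. Any acyclic wiring is allowed. Given an error $\varepsilon>0$, let $M\ge2$ bound $m$, $n$, $1/\varepsilon$ and the absolute value of every parameter. The notation $\tilde O$ hides powers of $\log M$.

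A Markov network that receives $x$ as evidence is a *conditional random field* (CRF). It has $N$ finite-valued unobserved variables, with distribution

$$P(h\mid x)\ \propto\ \prod_c\psi_c(h_c)\,\exp\langle\theta_c(h_c),x\rangle .$$

Here $c$ ranges over cliques of a graph, the tables $\psi_c\ge0$ have a product that is not identically zero, and the vectors $\theta_c(h_c)$ are arbitrary. The evidence thus enters log-linearly, as it does in Li et al. Some such restriction is needed, since with arbitrary features a single node could compute $f$. The CRF *$\varepsilon$-represents* the DNN if one of its binary variables $Y$ satisfies

$$|P(Y=1\mid x)-f(x)|\le\varepsilon\qquad\text{for all }x\in[0,1]^n.$$

The *table size* $Q$ is the minimum, over tree decompositions of the graph, of the largest number of joint states of a bag. Variable elimination (VE) must form a table with at least $Q$ entries, so its cost is $\Omega(\max(N,Q))$. On a tree with at most $q$ states per variable, VE costs $O(Nq^2)$.

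## 3 The Construction of Smaller Tree-Structured PGMs

Order the neurons topologically and cut them into blocks of at most $b$. We will unroll the $\lceil m/b\rceil$ blocks, paying for the interior of each block with states instead of copies. There are four steps.

a. **Read the inputs.** A tree with $2^b$ states per variable can extract $\ell$ digits of a real input in base $2^b$ using about $2^\ell$ variables. Its recursion is in the spirit of the parametric shortest-path constructions of Carstensen (1983) and Mulmuley and Shah (2001).

b. **Solve each block from a short guess.** Given $\tilde O(b)$ bits of advice, a circuit of polylogarithmic depth computes and checks all values in a block to high precision. The advice becomes part of the latent state.

c. **Round so that copies agree.** Copies of a block may use different advice. We round on a shifted grid, as in Saks and Zhou (1999), so that all valid advice gives the same bits.

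d. **Unroll and average.** We expand the block circuits into formulas, turn these into a tree, and average over the shifts.

Step b is the main difficulty. Errors can grow exponentially within a block, so ordinary Newton iteration may need a starting point with order $b$ bits *per neuron*. However, the Jacobian of the block equations is triangular with determinant one. Hence only $O(b/k)$ directions can be ill-conditioned by a factor $M^k$. At the stage where the precision is about $M^{-k}$, we guess $O(b/k)$ coordinates to $O(k\log M)$ further bits and recover the rest by least squares. Each stage then costs only $O(b\log M)$ bits.

The details are in Appendices A–C, which prove the following.

**Theorem 3.1 (Square-Root Trees).** *There is an absolute constant $C$ such that, for every sigmoid DNN and every integer $1\le b\le m$, some tree-structured CRF $\varepsilon$-represents the DNN with*

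$$\log q\le C\,b\log^2M,\qquad \log N\le C\,\frac mb\log^3M.$$

*For $b=\lceil\sqrt m\,\rceil$, the size of the model and the cost of VE are both $\exp(O(\sqrt m\log^3M))$.*

## 4 A Matching Lower Bound

The obstruction to doing better is that marginals of a tractable CRF cannot oscillate much, however large its weights are.

**Theorem 4.1 (Bounded Oscillation).** *For every CRF, every event $\mathcal E$ and every line $x(t)=x_0+tx_1$,*

$$\int_{\mathbb R}\Big|\frac{d}{dt}P(\mathcal E\mid x(t))\Big|\,dt\ \le\ Q\,N^{1+\log_2Q}.$$

*For a tree with at most $q$ states per variable, $Q$ may be replaced by $q$.*

The idea is to add independent Gumbel noise to the log-weight of every configuration and count how often the maximizer changes along the line. The expected count bounds the variation of every marginal. It also behaves well under both sums and products of partition functions. Appendix D gives the proof and derives the next result.

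**Theorem 4.2 (Matching Cost).** *For each $d\ge1$ there is a sigmoid DNN with one input, $d$ hidden layers of two neurons (so $m=2d+1$), and parameters bounded by $192$, such that every CRF that $\frac14$-represents it satisfies*

$$(1+\log_2N)(1+\log_2Q)\ \ge\ d\log_23-1 .$$

*For trees, $Q$ may be replaced by $q$. In particular, VE costs $2^{\Omega(\sqrt m)}$ on every graph, and a binary tree needs $N\ge3^{d/2}/\sqrt8$.*

When $M$ is polynomial in $m$, the two bounds on $\log N\cdot\log q$ agree up to a polylogarithmic factor for every choice of $b$.

## 5 Implications and Extensions

**Hidden neurons.** Apply Theorem 3.1 with each neuron in turn as the output, and join the resulting trees by edges with constant potentials. This gives one tree, satisfying the same bounds with a larger $C$, in which every activation is within $\varepsilon$ of the marginal of a binary variable.

**Binary pairwise models.** Many-valued variables can be exchanged for treewidth: every DNN is $2\varepsilon$-represented by a binary pairwise Markov network with $2^{\tilde O(\sqrt m)}$ nodes and treewidth $\tilde O(\sqrt m)$.

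To see this, encode each variable of our tree in binary, giving unused codewords weight zero. The terms involving $x$ are linear in these bits (Appendix B). By continuity and compactness, zeros in the tables can be replaced by small positive numbers. Rescale each table so that its entries exceed one.

Now use the standard device of one auxiliary unit per table entry (Le Roux and Bengio, 2008). For an entry $\omega$, switching its unit on adds $\log(\omega-1)-\beta D$ to the log-weight, where $D$ is the Hamming distance from that entry's bit pattern. This interaction is pairwise. Summing out the unit gives $1+(\omega-1)e^{-\beta D}$, which tends to $\omega$ on the pattern and to $1$ elsewhere as $\beta\to\infty$. The result has $O(Nq^2)$ nodes and treewidth at most $2\lceil\log_2q\rceil$.

**Large couplings are necessary.** Our trees use very large log-potentials. For the network of Theorem 4.2, inequality (4) in Appendix D shows that the ranges of the coefficients $\theta_c$ must sum to at least $3^d/2$. Any tree of subexponential size therefore has an exponentially large input coupling.

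## 6 Conclusion, Limitations, and Future Work

We have determined the worst-case cost of expressing a forward pass as exact inference by VE, up to a polylogarithmic factor in the exponent. It is far below the cost of unrolling and far above the cost of the forward pass itself.

The construction is not a practical algorithm. It improves on unrolling for deep, narrow networks and for networks with many skip connections. For layered networks at least as wide as they are deep, the unrolled graph already has size $2^{\tilde O(\sqrt m)}$. Unlike Li et al., we match probabilities only, and our potentials are not tied to the DNN's weights in a way that reproduces its gradients. The lower bound concerns uniform error on real inputs. Preserving gradients at this size, treating average-case error, and removing the logarithmic factors remain open.

## A A Proof That Short Advice Solves a Block

In Appendices A–C, $K$ is the power of two with $100M^3\le K<200M^3$, and $\lambda=\log_2K$. Unmarked norms are maximum norms. Circuits are Boolean, have fan-in at most two, and may be nonuniform.

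We use the following standard facts. For $\mathrm{poly}(K)$ integers of $\mathrm{poly}(K)$ bits, iterated sums and products, quotients, comparisons and determinants have circuits of depth $O(\lambda^2)$ (Beame, Cook and Hoover, 1986; Cook, 1985). Truncating the exponential series therefore evaluates $\sigma$ and $\sigma'$ on $[-K,K]$ to $\mathrm{poly}(K)$ bits in depth $O(\lambda^2)$. Real parameters are hard-wired to sufficient precision.

Let $U$ be a strictly lower triangular matrix of order at most $b\le M$, with entries bounded by $M$. Put

$$F(y)=y-U\sigma(y).$$

Forward substitution shows that $F$ is a bijection. If $\|F(y)-F(y')\|=\delta$, then $|y_i-y_i'|\le\delta+\frac M4\sum_{j<i}|y_j-y_j'|$. By induction $|y_i-y_i'|\le(1+M/4)^{i-1}\delta$, so

$$\|y-y'\|\le K^b\,\|F(y)-F(y')\|. \tag{1}$$

The next lemma uses the maximum-volume principle from rank-revealing factorizations (Gu and Eisenstat, 1996).

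**Lemma A.1.** *Let $A$ be a square matrix of order at most $b$, with determinant one and columns of Euclidean norm at most $K$. For $0<\tau<1$, the columns can be partitioned into sets $S$ and $J$ with*

$$|S|\le\frac{b\log K}{\log(1/\tau)}\qquad\text{and}\qquad\|v\|\le\frac{\|A_Jv\|_2}{\tau}\ \text{ for all }v .$$

*Proof.* Let $\operatorname{vol}(J)$ be the volume of the parallelepiped spanned by the columns in $J$, with $\operatorname{vol}(\emptyset)=1$. Choose $J$ to maximize $\operatorname{vol}(J)\tau^{-|J|}$.

Comparison with $J\setminus\{j\}$ shows that column $j$ is at distance at least $\tau$ from the span of the other columns in $J$. Thus $\|A_Jv\|_2\ge\tau|v_j|$. Comparison with the full set, which has volume one, gives $\tau^{-|S|}\le\operatorname{vol}(J)\le K^b$. ∎

**Lemma A.2.** *Let $1\le p\le K$ be an integer. There is a circuit of depth $O(\lambda^3)$ whose inputs are a fixed-point vector $u$, with $\|u\|\le K/2$ and $\mathrm{poly}(K)$ bits, and $O(b\lambda^2)$ bits of advice. It outputs a vector $y$ and an acceptance flag. For every $u$, some advice is accepted, and every accepted advice gives $\|F(y)-u\|\le K^{-p}$.*

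*Proof.* Let $F(y^*)=u$, so that $\|y^*\|\le K/2+M^2<K$. We first describe the intended advice. Its initial $O(b\lambda)$ bits specify $y$ with $\|y-y^*\|\le K^{-4}$.

*One stage.* Suppose $e=y^*-y$ satisfies $\|e\|\le\delta=K^{-k}$, with $k\ge4$. The circuit computes two dyadic approximations:

- a unit lower triangular matrix $A$ with entries within $\delta$ of those of $I-U\operatorname{diag}\sigma'(y)$;
- a vector $r$ within $\delta^2$ of $u-F(y)$.

The entries of $A$ are bounded by $M$, so its columns have Euclidean norm at most $K$. Since $|\sigma''|\le1$, Taylor's theorem gives

$$\|Ae-r\|\le(M^2+M+1)\delta^2\le3M^2\delta^2.$$

Apply Lemma A.1 with $\tau=\delta^{1/4}$, obtaining $|S|\le4b/k$. The advice lists $S$ and, for each $j\in S$, the value $\hat e_j$ obtained by rounding $e_j$ toward zero to a multiple of $\delta^2$. Its length is at most

$$b+(4b/k)(k\lambda+2)=O(b\lambda).$$

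Put $r'=r-A_S\hat e_S$. Then $\|A_Je_J-r'\|\le4M^2\delta^2$, so $\|A_Je_J-r'\|_2\le K\delta^2/2$.

The circuit finds the minimizer $\hat e_J$ of $\|A_Jv-r'\|_2$. The vector $A_J(\hat e_J-e_J)$ is the orthogonal projection of $r'-A_Je_J$ onto the range of $A_J$. Lemma A.1 and $K\delta^{1/4}\le1$ therefore give

$$\|\hat e_J-e_J\|\le K\delta^{7/4}/2\le\delta^{3/2}/2.$$

Round $y+\hat e$ to multiples of $\delta^2$ and clip its coordinates to $[-K,K]$. The new error is at most $\delta^{3/2}$, so we may replace $k$ by $\lfloor3k/2\rfloor$.

*Depth.* Let $\Pi$ be the diagonal projection onto the coordinates in $J$. The least-squares solution, padded with zeros, solves the nonsingular system

$$(\Pi A^{\top}A\Pi+I-\Pi)\,v=\Pi A^{\top}r'.$$

By Cramer's rule and the facts above, a stage has depth $O(\lambda^2)$. This includes routing the advised values to their positions by prefix sums. After $O(\lambda)$ stages we have $k\ge p+1$. The stated depth and advice length follow.

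*Verification.* The map $F$ has Lipschitz constant at most $1+M^2/4\le K/4$, so the intended advice gives $\|F(y)-u\|\le K^{-p}/4$. The circuit evaluates this residual to within $K^{-p}/4$ and accepts when the computed value is at most $K^{-p}/2$. Clipping keeps $y$ in range for arbitrary advice, so the test is always sound. ∎

## B A Tree That Reads Digits

**Lemma B.1.** *Let $\rho=2^b$, and let $\xi$ be an affine function of one input, with values in $[0,\rho^\ell)$. For any bit of $\lfloor\xi\rfloor$ and any $\eta>0$, there is a tree-structured CRF with positive potentials, at most $2^\ell$ variables and at most $\rho$ states per variable, such that the following holds. Whenever $\operatorname{dist}(\xi,\mathbb Z)\ge1/(2K)$, its binary root equals that bit with probability at least $1-\eta$. The graph and state spaces do not depend on $\eta$.*

*Proof.* Let $r_1,\dots,r_\ell$ be the base-$\rho$ digits of $\lfloor\xi\rfloor$, most significant first. Put $\gamma=\rho^{-\ell}/(2K)$.

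Define a tree $D_k$ with root $R\in\{0,\dots,\rho-1\}$. Its children $R_1,\dots,R_{k-1}$ are the roots of fresh copies of $D_1,\dots,D_{k-1}$, so it has $2^{k-1}$ variables. Give it the score

$$G_k=R\Big(\xi\rho^{k-\ell}-\sum_{j<k}\rho^{k-j}R_j\Big)-\frac{R(R+1)}2+\Lambda_k\sum_{j<k}G_j .$$

This is a sum of node and edge terms, and the input appears only in multiples of a variable times $\xi$.

We claim that, for suitable constants $\Lambda_k$, the score has a unique maximizing configuration, that this configuration has $R=r_k$, and that it beats every other by at least $\gamma$. Assume the claim for $j<k$.

If all child subtrees are optimal, the expression in parentheses is a number $\vartheta$ with $\lfloor\vartheta\rfloor=r_k$ and $\operatorname{dist}(\vartheta,\mathbb Z)\ge\gamma$. Raising the root from $R-1$ to $R$ changes the score by $\vartheta-R$. Hence $r_k$ wins by at least $\gamma$.

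Let $H_k$ bound the absolute value of the sum of the first two terms of $G_k$, over all states and all $\xi\in[0,\rho^\ell)$. Take $\Lambda_k=1+2H_k/\gamma$. A configuration with a nonoptimal child subtree then loses at least $\Lambda_k\gamma-2H_k=\gamma$. This proves the claim.

Attach a binary root to the appropriate $D_k$, with score $1$ if it equals the desired bit of $R$ and $0$ otherwise. Weight configurations by $\exp(\beta\cdot\text{score})$. The margin $\gamma$ is uniform in $\xi$, so one sufficiently large $\beta$ gives the conclusion. ∎

## C A Proof of the Square-Root Construction

**Codes.** Let $T=\lceil m/b\rceil$. Number the blocks of neurons $1,\dots,T$, and regard the inputs as block $0$. Set

$$p_t=1+(T-t)(b+2),\qquad\Delta_t=K^{-p_t}.$$

Then $p_0\le7m\le K$, $\Delta_t=K^{b+2}\Delta_{t-1}$ and $\Delta_T=1/K$.

Fix a shift $s\in\{0,\dots,K-1\}$. The *code* of an input or true pre-activation $\zeta$ in block $t$ is the integer $\lfloor\zeta/\Delta_t+s/K\rfloor$. It has $O(m\lambda)$ bits, since $|\zeta|\le2M^2$. Multiplying it by $\Delta_t$ recovers $\zeta$ to within $\Delta_t$.

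Call $s$ *good for $x$* if all $n+m$ numbers $\zeta/\Delta_t+s/K$ are at distance at least $1/(2K)$ from $\mathbb Z$. Each $\zeta$ excludes at most one shift, so at most $2M$ shifts are bad.

**Block circuits.** The true pre-activations $z$ of block $t\ge1$ satisfy $F(z)=u^*$. Here $U$ holds the weights within the block, and $u^*$ collects the biases and the contributions of earlier blocks.

From the correct earlier codes, a circuit of depth $O(\lambda^2)$ computes $u$ with

$$\|u-u^*\|\le(2M^2+1)\Delta_{t-1}\le3M^2\Delta_{t-1}.$$

In particular $\|u\|\le K/2$. Apply Lemma A.2 with $p=p_{t-1}$. By (1), every accepted output satisfies

$$\|y-z\|\le K^b\cdot4M^2\Delta_{t-1}<\frac{\Delta_t}{2K}.$$

If $s$ is good, $\lfloor y_i/\Delta_t+s/K\rfloor$ is therefore exactly the code of $z_i$. We obtain a circuit of depth $D=O(\lambda^3)$ with the following property:

(∗) *For a good shift and correct earlier codes, some advice is accepted, and all accepted advice gives the correct codes for block $t$.*

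The circuit for block $T$ also outputs a *vote*. The vote is $1$ if $\sigma(\Delta_T\cdot\operatorname{code}(z_m))>s/K$ and $0$ otherwise. It depends on $O(\lambda)$ bits, so it adds only $O(\lambda)$ depth.

**Unrolling.** We construct a tree with a binary root for each code bit and for the vote. For input bits, use Lemma B.1 with $\xi=x_j/\Delta_0+s/K$ and $\ell=\lceil(p_0\lambda+1)/b\rceil=O(m\lambda/b)$. Call these trees *readers*.

For an output bit of block $t$, expand the circuits for that bit and for the flag into formulas. Join them under a top gate that passes on the bit. Give every gate and leaf a variable whose state records an advice string, its own value, and the values of its at most two arguments. Attach a binary root above the top gate. Impose these checks:

- Each gate obeys its truth table, and each advice or constant leaf has the specified value.
- Adjacent formula variables agree on the advice and on the value passed between them.
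- The flag equals $1$, and the binary root equals the bit passed on by the top gate.
- Each leaf that reads an earlier code bit agrees with the root of a fresh copy of that bit's tree.

Each check is a node or edge potential, equal to $1$ when satisfied and to $\eta$ otherwise. The graph is a tree, and each variable has $2^{O(b\lambda^2)}$ states. If $N_t$ bounds the sizes through block $t$, we may take $N_0=2^\ell$ and $N_t=2^{D+4}N_{t-1}$. Thus

$$\log N_T=O(m\lambda^3/b).$$

**Correctness for one shift.** Let $Y_s$ be the root of the tree for the vote. Suppose this tree has $\nu$ readers, and that its other variables have $\Gamma$ joint states. Neither number depends on $\eta$. Normalize each reader by its own partition function, which does not change the conditional distribution.

Let $s$ be good for $x$. All reader roots are correct with probability at least $1-\nu\eta$ under the product of the reader distributions. When they are correct, induction using (∗) shows that some assignment satisfies all checks, and that every such assignment gives the correct vote. These configurations have total weight at least $1-\nu\eta$.

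Every other configuration has an incorrect reader root or a failed check. Their total weight is at most $\Gamma(\nu+1)\eta$. For sufficiently small $\eta$, the variable $Y_s$ therefore equals the correct vote with probability at least $1-\varepsilon/2$, uniformly over all $x$ for which $s$ is good. For bad shifts the distribution is still well defined, because all potentials are positive.

**Averaging.** Join the $K$ vote trees by a chain. Its $s$th variable records $Y_s$ and the running total $Y_0+\dots+Y_s$, enforced by $0/1$ potentials. At the end, attach a binary variable $Y$ with weights $k/K$ for $Y=1$ and $1-k/K$ for $Y=0$, where $k$ is the final total.

For every setting of the votes, these added variables have total weight one. The vote trees thus keep their distributions, and

$$P(Y=1\mid x)=\frac1K\sum_sP(Y_s=1\mid x).$$

For good $s$, the number $\sigma(\Delta_T\cdot\operatorname{code}(z_m))$ is within $1/K$ of $f(x)$. So the correct vote differs from $\mathbf 1[s/K<f(x)]$ for at most three good shifts. The average of these indicators over all $s$ is within $1/K$ of $f(x)$. Hence

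$$|P(Y=1\mid x)-f(x)|\le\frac{2M+4}{K}+\frac\varepsilon2\le\varepsilon .$$

The chain variables have $O(K)$ states, and $N\le K(N_T+1)+1$. Since $\lambda=\Theta(\log M)$, Theorem 3.1 follows. ∎

## D A Proof of the Lower Bound Using Gumbel Perturbations

Consider a finite nonempty sum $Z(t)=\sum_iw_i(t)$, where $w_i(t)=c_ie^{a_it}$ and $c_i>0$. Let $P_t(i)=w_i(t)/Z(t)$. Let $A$ and $A'$ be the slopes $a_i$ of two independent samples from $P_t$. Define

$$B(Z)=\frac12\int_{\mathbb R}\mathbb E_t|A-A'|\,dt=\sum_{i,j:\ a_i<a_j}\int_{\mathbb R}(a_j-a_i)\frac{w_iw_j}{Z^2}\,dt .$$

A sum with one term has $B=0$. The following lemma uses the Gumbel-max representation familiar from Papandreou and Yuille (2011) and Hazan and Jaakkola (2012). Its first two inequalities parallel the folklore vertex bounds for Minkowski sums and convex hulls of polygons.

**Lemma D.1.** *For sums of this form,*

$$B(Z_1Z_2)\le B(Z_1)+B(Z_2), \tag{2}$$

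$$B(Z_1+Z_2)+1\le\big(B(Z_1)+1\big)+\big(B(Z_2)+1\big). \tag{3}$$

*For every set $\mathcal E$ of indices,*

$$\Big|\frac d{dt}P_t(\mathcal E)\Big|\le\frac12\,\mathbb E_t|A-A'| . \tag{4}$$

*Proof.* Under a product, the sampled slope is a sum of independent slopes from the two factors. So (2) is the triangle inequality.

For (4), write $I$ and $I'$ for the indicators that the two samples lie in $\mathcal E$. Then

$$\frac d{dt}P_t(\mathcal E)=\operatorname{Cov}_t(I,A)=\frac12\,\mathbb E_t\big[(I-I')(A-A')\big],$$

and $|I-I'|\le1$.

For (3), take independent exponential variables $X_i$ of mean one and form the upper envelope

$$\Phi(t)=\max_i\{\log c_i+a_it-\log X_i\}.$$

We claim that $B(Z)$ is the expected number of breakpoints of $\Phi$. Almost surely, no two of the lines coincide and no three meet.

If $a_i<a_j$, lines $i$ and $j$ cross at a unique $t$. There, $(X_i,X_j)=(rw_i(t),rw_j(t))$ for a unique $r>0$. This change of variables is a bijection from $(0,\infty)\times\mathbb R$ to $(0,\infty)^2$, with Jacobian $r(a_j-a_i)w_iw_j$. The crossing is a breakpoint exactly when $X_k>rw_k(t)$ for every other $k$. Its probability is therefore

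$$\int_{\mathbb R}\int_0^\infty r(a_j-a_i)w_iw_j\,e^{-rZ(t)}\,dr\,dt=\int_{\mathbb R}(a_j-a_i)\frac{w_iw_j}{Z^2}\,dt .$$

Summing over pairs proves the claim. Thus $B(Z)+1$ is the expected number of linear pieces of $\Phi$.

The envelope for $Z_1+Z_2$ is $\max(\Phi_1,\Phi_2)$. By convexity, each line contributes at most one piece to it. A line that contributes must already contribute to $\Phi_1$ or $\Phi_2$. Taking expectations proves (3). ∎

**Proof of Theorem 4.1.** Along the line $x(t)$, the partition function is a sum of the above form, indexed by configurations of positive weight. Put $\kappa=\log_2Q$. We show by induction on $N$ that every CRF with table size at most $Q$ satisfies

$$B(Z)+1\le QN^{1+\kappa}.$$

Take a tree decomposition with nonempty bags, each having at most $Q$ joint states. Some bag has the property that deleting it leaves components of sizes $N_j\le N/2$. This is the standard balanced-separator property (Robertson and Seymour, 1986).

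Condition on that bag. This writes $Z$ as a sum of at most $Q$ nonzero terms. Each is a single exponential times a product of partition functions of the components, and each component has table size at most $Q$. By induction, component $j$ has

$$B\le QN_j^{1+\kappa}\le QN_j(N/2)^\kappa=N_jN^\kappa .$$

Since $\sum_jN_j\le N-1$, inequalities (2) and (3) give

$$B(Z)+1\le Q\big(1+(N-1)N^\kappa\big)\le QN^{1+\kappa}.$$

For $N=1$ there are no components, so this also covers the base case. In a tree, a single centroid vertex serves as the separator, and the same argument works with $q$ in place of $Q$. Integrating (4) completes the proof. ∎

**Proof of Theorem 4.2.** Define

$$g(y)=12\,\sigma(2y)-6\,\sigma(16y)-3=6\tanh y-3\tanh8y,$$

and let $f(x)=\sigma\big(2g^{\circ d}(2x-1)\big)$. Each application of $g$ uses two neurons. Absorbing the affine maps into the next layer gives parameters bounded by $16\cdot12=192$.

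The function $g$ is odd, with $g(1/4)<-1.4$ and $g(1)>1.5$. Its values at $-1,-\frac14,\frac14,1$ are therefore alternately below $-1$ and above $1$.

Call an interval a *swing* of a continuous function if the function is at most $-1$ at one endpoint and at least $1$ at the other. During a swing, the function passes through $-1,-\frac14,\frac14,1$ in this order or its reverse. Composing with $g$ thus turns one swing into three with disjoint interiors. It follows that $g^{\circ d}(2x-1)$ has $3^d$ such swings in $[0,1]$.

Across each swing, $f$ changes by at least $\sigma(2)-\sigma(-2)>3/4$. A CRF that $\frac14$-represents $f$ changes its output probability by more than $1/4$. Theorem 4.1 now gives

$$\frac{3^d}{4}\le QN^{1+\log_2Q}.$$

Taking logarithms and adding one yields the stated inequality. It implies

$$\max(N,Q)\ge2^{\sqrt{d\log_23-1}-1}.$$

For trees we may use $q$ instead of $Q$, and $q=2$ gives $3^d/4\le2N^2$. ∎
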